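\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SIM}{\mathsf{SIM}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\head}[1]{\medskip\noindent$\triangleright$ \textbf{#1.}}

\title{Learning the Loss: No Convex Shortcut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Bayes rule is a known monotone link applied to a linear score, it can be learned by minimising one convex loss. When the link is unknown, algorithms such as {\sc SLIsotron} and {\sc BregmanTron} alternate between fitting the loss and fitting the classifier. We ask whether a well designed convex surrogate could replace this alternation.

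We show that no surrogate with a polynomial regret bound can. We allow any convex Lipschitz loss on a bounded subset of any Hilbert space, and any map from its parameter to a predictor. To guarantee error $\eps$, such a surrogate must be minimised to precision $\eps^{\Omega(\log(1/\eps)/\log\log(1/\eps))}$, even if the link is nearly affine and the goal is only to classify. We construct a surrogate for which precision $\eps^{O(\log(1/\eps))}$ suffices in every dimension. More generally, suppose that the slope of the link is bounded above and below, and that $b\ll1/\eps$ bits about the target domain may be used to choose the surrogate. The optimal exponent is then $\log(1/(b\eps))$, up to a factor $O(\log\log(1/\eps))$. Thus \emph{loss transfer} has a sharp threshold: a polynomial bound becomes possible at $b=\tilde\Theta(1/\eps)$, the number of bits needed to describe the link itself.
\end{abstract}

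\section{Introduction}

Suppose that the probability of a positive label is $u(w\cdot x)$ for a monotone Lipschitz link $u$. If $u$ is known, its proper canonical loss is convex in $w$, and every near-minimiser gives an accurate estimate of Bayes rule \cite{AHW,RW}. Logistic regression is the familiar example.

If $u$ is unknown, the problem can still be solved in polynomial time, by alternating between an update of $w$ and an update of $u$ \cite{KS,KKKS}. Nock and Menon \cite{NM} observed that such algorithms are \emph{learning the loss}. They built the {\sc BregmanTron} on this observation, and they raised the problem of \emph{loss transfer}: a loss learned on one domain might be handed to an ordinary loss minimiser on another. Both proposals depend on a prior question:
\begin{center}
\textit{Does the loss have to be learned?}
\end{center}
It is easy to defeat a fixed loss of a linear score. A convex surrogate can be much richer than that. It can use a kernel, treat the link as an extra variable, compare pairs of examples, or lift the problem to a space unrelated to $(u,w)$. The usual way to exclude all such reformulations at once is a statistical query lower bound \cite{FGV}. That route is closed here, because the alternating algorithms solve the problem using only averages.

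\textbf{Our main result} is that no convex surrogate has a polynomial regret bound for this problem. For a known link, surrogate regret of order $\eps^2$ guarantees error $\eps$. For an unknown link, every surrogate needs regret $\eps^{\Omega(\log(1/\eps)/\log\log(1/\eps))}$ (Theorem \ref{thClass}). This is tight up to the $\log\log$ factor (Theorem \ref{thUpper}). The best convex formulation we know of from earlier work needs regret exponentially small in $1/\eps$.

\textbf{Our result on transfer} gives the whole trade-off between these two cases (Theorem \ref{thLower} and Corollary \ref{corTransfer}). Let an oracle that knows the target domain select the surrogate from a list of $2^b$ candidates. For $b=\eps^{-0.99}$, the required precision is still quasi-polynomial. For $b=1/\eps$ and links with slopes bounded above and below, it is polynomial, and the oracle needs to know only the link. So transferring a loss yields a superpolynomial gain, which cannot be obtained by tuning a few hyperparameters.

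The proofs are in the appendix.

\section{Definitions and notations}

We write $[B]=\{1,\dots,B\}$, $\ln^+=\max\{\ln,0\}$ and $\Lambda=\ln(1/\eps)$. The letters $c,C$ denote positive absolute constants, which may change between statements.

\head{Domains and links} A \emph{domain} is a distribution of $(x,y)$, where $x$ lies in the Euclidean unit ball of $\R^d$ and $y\in\{0,1\}$. Its \emph{Bayes rule} is $\eta(x)=\Pr[y=1\mid x]$. A \emph{link} is a nondecreasing $1$-Lipschitz function $u:\R\to[0,1]$. The class $\SIM$ of single-index models consists of the domains with $\eta(x)=u(w\cdot x)$ for a link $u$ and some $\|w\|\le1$. The marginal of $x$ is arbitrary. The subclass $\SIM^+$ also requires $u$ to have slope at least $1/4$ on $[-1,1]$. Two-sided slope bounds of this kind are the setting of \cite{NM}.

\head{Errors} We allow a real-valued predictor $h$ to be recalibrated or thresholded in the best possible way:
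\begin{align*}
\err(h)&=\inf_{g\text{ nondecreasing}}\E\,|g(h(x))-\eta(x)|,\\
\err_{01}(h)&=\inf_{t}\Pr\big[y\ne\one\{h(x)>t\}\big]-\E\min\{\eta,1-\eta\}.
\end{align*}
This only strengthens the lower bounds. Our upper bound controls $\E(h-\eta)^2$ directly, and both errors are at most $2\sqrt{\E(h-\eta)^2}$.

\head{Convex surrogates} The following definition places no structure on the loss beyond convexity and scale.

\begin{definition}
A \emph{surrogate of order $k$} consists of:
\begin{itemize}
\item a nonempty closed convex set $\Theta$ of diameter at most $1$ in a Hilbert space;
\item for every $k$-tuple $\omega$ of examples, a convex $1$-Lipschitz function $L(\cdot\,;\omega)$ on $\Theta$;
\item an arbitrary map $\theta\mapsto h_\theta$ from $\Theta$ to predictors.
\end{itemize}
Its \emph{regret} on a domain is $\reg(\theta)=\E L(\theta;\omega)-\min_{\theta'\in\Theta}\E L(\theta';\omega)$, where the $k$ examples are independent. It has \emph{tolerance $\tau$ at accuracy $\eps$} on that domain if $\reg(\theta)\le\tau$ implies $\err(h_\theta)\le\eps$.
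\end{definition}

Order one is the usual convex-Lipschitz-bounded learning problem \cite{SB}, with regret measured in units of diameter times Lipschitz constant. Order two covers pairwise ranking losses. Stochastic gradient descent reaches expected regret $\tau$ in $O(1/\tau^2)$ steps. The tolerance plays the role of the calibration function in a surrogate regret bound \cite{BJM}.

For example, let $u$ be known and $U'=u$. The excess risk of the canonical loss $U(\theta\cdot x)-y\,\theta\cdot x$ is an expected Bregman divergence of $U$, which is at least $\frac12\E(u(\theta\cdot x)-\eta)^2$. After rescaling, the tolerance is at least $\eps^2/4$.

\head{Transfer} A \emph{$b$-bit portfolio} is a set of at most $2^b$ surrogates. It has tolerance $\tau$ on a class of domains if, on each domain of the class, some member does. The member may depend on the target domain in any way. A lower bound for portfolios therefore applies whatever source domains or tuning procedure produced the $b$ bits.

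\section{Related work}

\head{Learning the loss} Kalai \cite{Kalai} learned single-index models with regression graphs. The {\sc Isotron} \cite{KS} and the {\sc SLIsotron} \cite{KKKS} learn them by alternation. The latter reaches error $\eps$ on $\SIM$ with $\mathrm{poly}(1/\eps)$ examples and iterations, in any dimension. Loss tuning was proposed in \cite{NN}, and the approach of \cite{NM} was continued in \cite{WN,LWPN}. Work on omniprediction \cite{GGKS,HTY,BHHJT} seeks one predictor that competes under all canonical losses. These papers do not determine whether a single convex program could do the work of the alternation. The kernel method of \cite{SSS}, applied to a polynomial approximation of the link, is such a program, with tolerance $2^{-O(1/\eps)}$.

\head{Limits of convex surrogates} The lower bounds of \cite{LS,BLSS,DLS,DGT,KMS} concern losses of a predictor that is linear in given features. That restriction matters: Theorem \ref{thUpper} uses a surrogate of a different form. General convex reformulations are studied by Feldman, Guzm\'an and Vempala \cite{FGV}, who exclude them for problems that are hard for statistical queries. Chornomaz, Moran and Waknine \cite{CMW} bound their dimension. Our notion of tolerance is the notion of reduction in \cite{CMW}, with the scale fixed. We know of no earlier superpolynomial lower bound for $\SIM$ in this generality.

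\head{Tools} Hiding a secret behind a key that must be learned first is the idea of masked parity \cite{KLNRS}. The distinction between queries that use labels and queries that do not is central in Daniely and Feldman \cite{DF}; see also \cite{DaF}. We use the orthogonality argument of \cite{BFJKMR}, the analysis of Bregman gradient descent under relative smoothness \cite{BBT,LFN}, and the density-restoring partition of \cite{GPW}. The versions we need are proved below. Our two constructions are a nearly affine link that hides a long chain of keys, and a tree of local canonical losses whose sum is jointly convex.

\section{The price of not knowing the loss}

We first state the lower bounds and describe the domains behind them. We then construct a surrogate that nearly attains them.

\head{Every surrogate fails} The most general statement is for portfolios.

\begin{theorem}\label{thLower}
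Fix $k$ and let $\eps$ be sufficiently small. Let $d\ge1/\eps$ and $1\le b\le1/(\eps\Lambda^C)$. For every $b$-bit portfolio of surrogates of order $k$, there is one domain in $\SIM^+$ on which every member has a parameter $\theta$ with
\[
\reg(\theta)\le\eps^{\,c\ln(1/(b\eps))/\ln\Lambda}
\qquad\text{and}\qquad \err(h_\theta)>\eps .
\]
On $[-1,1]$, the slopes of the link of this domain lie within $\frac13(1\pm2/\Lambda^2)$.
\end{theorem}
(Proof in Appendix \ref{apLower}.) For a single surrogate, the failure occurs in very low dimension, and already for classification. The Bayes classifier in this case is a halfspace through the origin.

\begin{theorem}\label{thClass}
Fix $k$, let $\eps$ be sufficiently small, and let $d\ge\Lambda^3$. For every surrogate of order $k$, there are a domain in $\SIM^+$ with $u(-z)=1-u(z)$ and a parameter $\theta$ such that
\[
\reg(\theta)\le\eps^{\,c\Lambda/\ln\Lambda}
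\qquad\text{and}\qquad \err_{01}(h_\theta)>\eps .
\]
\end{theorem}

Changing the loss a bounded number of times does not help either.

\begin{corollary}\label{corAlt}
In the setting of Theorem \ref{thClass}, let $p\ge1$. Consider a deterministic procedure that poses $T$ surrogates of order $k$ in turn, each chosen from the earlier answers, and then outputs a predictor. A valid answer is any parameter of regret at most $\eps^p$. If the output has $\err_{01}\le\eps$ for all domains in $\SIM^+$ and all valid answers, then $T\ge c\Lambda/(p\ln\Lambda)$.
\end{corollary}
(Both are proved in Appendix \ref{apClass}.)

\head{The hard domains} Take integers $n\ge8$, $2\le S\le n$ and $B\ge1$, and a real $0<\gamma\le1/B$. Put
\[
I=\{-n,\dots,n\},\qquad M=2n+1,\qquad \rho=M^{-3}.
\]
For $a\in\R^n$ and $\kappa\in I$, let $a[\kappa]=\mathrm{sign}(\kappa)\,a_{|\kappa|}$, with $a[0]=0$. Given \emph{keys} $v_1,\dots,v_S\in\{\pm1\}^n$ and \emph{blocks} $a=(a_1,\dots,a_S)\in(I^n)^S$, define the \emph{digits} $\xi_s=v_s\cdot a_s$. The \emph{pointer} $\kappa_s\in I$ is the residue of $\xi_s$ modulo $M$. Set
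\begin{equation}\label{eqQF}
q=\prod_{s=1}^{S-1}\Big(1+\frac{a_{s+1}[\kappa_s]}{M}\Big),\qquad
f=\rho\,\xi_1+\sum_{s=1}^{S-1}\rho^{s+1}\Big(\xi_{s+1}-\frac{M^2}{2}\,v_{s+1}[\kappa_s]\Big).
\end{equation}
The domain has $B$ \emph{copies}, and copy $j$ has its own keys $v^j_1,\dots,v^j_S$. To draw an example, choose $j\in[B]$ uniformly. Using the keys of copy $j$, draw $a$ with density $q$ relative to the uniform distribution, and draw $y$ with mean
\begin{equation}\label{eqEta}
\eta=p_j+\gamma f/3,\qquad\text{where}\quad p_j=\frac12+\frac{o_j}{3},\quad o_j=\frac{2j-B-1}{2B}.
\end{equation}
Lemma \ref{lemValid} shows that this domain is in $\SIM^+$. Within a copy, the linear score is $\sum_s\rho^s\xi_s$ up to shift and scale. The terms $v_{s+1}[\kappa_s]$ are small ripples in the link.

The size of the ripples is chosen to produce an exact cancellation. For $\kappa$ uniform in $I$ we have $\E a[\kappa]=0$ and $\E a[\kappa]v[\kappa]=2(a\cdot v)/M$, so
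\begin{equation}\label{eqCancel}
\E_\kappa\Big[1+\frac{a[\kappa]}M\Big]=1,\qquad
\E_\kappa\Big[\Big(1+\frac{a[\kappa]}M\Big)\Big(v\cdot a-\frac{M^2}2v[\kappa]\Big)\Big]=0 .
\end{equation}
To a learner that does not know $v_s$, the pointer $\kappa_s$ looks uniform, and the ripple erases all trace of $v_{s+1}$ from the averages it computes. The keys must therefore be found in order, with a new look at the labels for each one.

A fixed convex loss cannot encode so long a sequence at a moderate precision. Since the loss is convex for both labels, the term $\gamma f/3$ changes the Bregman divergence of the risk only by a factor $1\pm O(\gamma)$. Consequently $r$ looks at the labels suffice to minimise the risk to precision about $\gamma^r$, and this happens before the last key has been found.

\head{A nearly optimal surrogate} For a link $u$, let
\[
J(z,z')=(z-z')\big(u(z)-u(z')\big)\ \ge\ \big(u(z)-u(z')\big)^2
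\]
be its symmetrised Bregman divergence. Approximating $u$ uniformly takes exponentially many candidates. Approximating it to constant \emph{relative} precision around a point $z_0$ takes only polynomially many, and this is enough to halve $J$.

\begin{lemma}\label{lemLocal}
For $0<\nu<1/2$ there is a set $\mathcal G$ of $\nu^{-O(1)}$ nondecreasing $14$-Lipschitz functions $g$ on $[-2,2]$, with $g(0)\in[0,1]$, that has the following property. For every link $u$ and every $z_0\in[-1,1]$, there are $g\in\mathcal G$ and $\iota:[-2,2]\to[-1,1]$ such that, for all $|t|\le2$ and $|z|\le1$,
\begin{equation}\label{eqLocal}
J(z,\iota(t))\le\tfrac12J(z,z_0)+\big(g(t)-u(z)\big)\big(t-\tfrac45(z-z_0)\big)+C\nu .
\end{equation}
\end{lemma}
(Proof in Appendix \ref{apLocal}.) Suppose that $z=w\cdot x$, and that $t$ is the affine score minimising the canonical loss of $g$. By first-order optimality, the middle term of \eqref{eqLocal} has nonpositive mean. We can then split the examples according to $t$ and repeat in each part. The surrogate in Figure \ref{figTree} does this for all candidates at once. It splits with a smooth partition of unity $(\varphi_i)_{i\in\mathbb Z}$, where $\varphi_i(t)=0$ for $|t-i\nu|\ge\nu$; see Appendix \ref{apFacts}.

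\begin{figure}[t]
\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Input:} a link $\hat u$, a depth $R\ge1$, and $\nu$ with $1/\nu$ an integer.

\smallskip
[Tree] Take the complete tree of depth $R$ in which the children of a node are indexed by the pairs $(i,g)$ with $|i|\le2/\nu$ and $g\in\mathcal G$. Let $K$ be the number of pairs and $N=K^R$. A node $\alpha$ with index $(i,g)$ carries $g_\alpha=g$, and the root carries $\hat u$. The depth of $\alpha$ is $|\alpha|$.

\smallskip
[Parameters] An internal node has $\theta_\alpha\in\R^{d+1}$ with $\|\theta_\alpha\|\le\sqrt2$, and score $t_\alpha=\theta_\alpha\cdot(x,1)$. At the root, the last coordinate is $0$ and the norm is at most $1$. A leaf $\ell$ has $\mu_\ell\in[0,1]$.

\smallskip
[Predictor] The root has weight $m_\alpha=1$. The child $(i,g)$ of $\alpha$ has weight $m_\alpha\varphi_i(t_\alpha)$. The prediction is $h(x)=\sum_\ell\mu_\ell m_\ell$.

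\smallskip
[Loss] With $\lambda=\nu^6/K$ and $\lambda'=\lambda^R\nu^6/N^5$, let
\begin{gather*}
F_\alpha=\int_0^{t_\alpha}(g_\alpha(t)-y)\,dt+\nu\|\theta_\alpha\|^2,\qquad
H=(h(x)-y)^2+\frac\nu N\|\mu\|^2,\\
L=\sum_{\alpha\text{ internal}}\lambda^{|\alpha|}m_\alpha F_\alpha+\lambda'H .
\end{gather*}
\textbf{Output:} $L$, rescaled to unit diameter and unit Lipschitz constant.
\end{minipage}}
\caption{The tree surrogate. It is jointly convex in all its parameters.}
\label{figTree}
\end{figure}

\begin{theorem}\label{thUpper}
Let $\eps$ be sufficiently small, $0<\delta\le1$, and $\hat u$ a link. In every dimension there is a surrogate of order one with the following property. On every domain in $\SIM$ whose link is within $\delta$ of $\hat u$ on $[-1,1]$,
\[
\reg(\theta)\le\eps^{\,C(1+\ln^+(\delta/\eps^2))}\quad\Longrightarrow\quad\E(h_\theta-\eta)^2\le\eps^2 .
\]
The same statement holds for $\SIM^+$ with $\delta/\eps$ in place of $\delta/\eps^2$. In particular, taking $\delta=1$, a single surrogate has tolerance $\eps^{O(\Lambda)}$ on all of $\SIM$.
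\end{theorem}
(Proof in Appendix \ref{apUpper}.)

\head{How much has to be transferred} With $b\ge1$ bits, a link can be specified on $[-1,1]$ to precision $\delta=O(1/b)$. Theorems \ref{thLower} and \ref{thUpper} therefore give the following.

\begin{corollary}\label{corTransfer}
Let $\eps^{e(\eps,b)}$ be the supremum of the tolerances at accuracy $\eps$ that $b$-bit portfolios of order one achieve on $\SIM^+$ in every dimension. For sufficiently small $\eps$,
\[
c\,\frac{\ln(1/(b\eps))}{\ln\ln(1/\eps)}\ \le\ e(\eps,b)\ \le\ C\ln\frac1{b\eps}
\qquad\text{if }1\le b\le\frac1{\eps\Lambda^C},
\]
and $e(\eps,b)\le C$ if $b\ge1/\eps$. Hence $\tilde\Theta(1/\eps)$ bits are necessary and sufficient for a polynomial tolerance.
\end{corollary}

\section{Discussion}

The choice of Hilbert geometry costs little. Suppose that a convex loss with values in $[0,1]$, on any convex body $\Theta\subset\R^D$, has tolerance $\tau\le1$. By John's theorem we may assume that $\Theta$ lies between the centred balls of radii $1$ and $D$. On $(1-\tau/2)\Theta$ the loss is $(2/\tau)$-Lipschitz, and its minimum increases by at most $\tau/2$. Rescaling gives a surrogate with tolerance $\tau^2/(8D)$. Our lower bounds thus cover bounded convex losses in polynomial dimension, with no Lipschitz assumption.

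The lower bounds concern guarantees that follow from small regret. They do not bound the running time of every algorithm that uses a convex program. They leave room for methods that solve a badly conditioned program very accurately, or that rely on which near-minimiser a particular optimiser returns. They also assume that the surrogate depends on the marginal of $x$ only through the $b$ bits.

Three questions remain. The first is the $\log\log$ gap in Corollary \ref{corTransfer}. The second is the transfer threshold for links with flat parts, which our results place between $\tilde\Omega(1/\eps)$ and $1/\eps^2$. The third is whether a surrogate designed with full knowledge of the marginal can have polynomial tolerance.

\section{Conclusion}

Single-index models are learnable in polynomial time, and each of them has a convex loss with a quadratic regret bound. Yet no convex loss has a polynomial regret bound for all of them, and the best possible tolerance is $\eps^{\tilde\Theta(\log(1/\eps))}$. A learner that relies on polynomial regret bounds must either revise its loss repeatedly, or receive about as much information as it takes to write the link down.

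\appendix
\section*{Appendix}

\section{Factsheet}\label{apFacts}

For a measure $P$ and a function $\phi$, possibly vector-valued, we write $P\phi=\int\phi\,dP$.

\head{Convex functions} A convex $1$-Lipschitz function $L$ on $\Theta$ extends to the whole Hilbert space as $\inf_{\theta'\in\Theta}\{L(\theta')+\|\theta-\theta'\|\}$. The extension is convex and $1$-Lipschitz, so it has subgradients everywhere, all of norm at most $1$. A finite sum of continuous convex functions attains its minimum on $\Theta$. At a minimiser $\hat\theta$, one can choose a subgradient of each term so that their sum $g$ satisfies $\langle g,\theta-\hat\theta\rangle\ge0$ for all $\theta\in\Theta$ \cite{BC}.

\head{Bessel's inequality} If the scalar functions $\chi_v$ are orthonormal and $\phi$ takes values in a Hilbert space, then $\sum_v\|\E[\chi_v\phi]\|^2\le\E\|\phi\|^2$. This is the scalar inequality summed over coordinates.

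\head{Digits} Let $\xi$ be a sum of $n$ independent uniform elements of $I$, each of variance $\sigma^2\ge1$. Its distribution is symmetric and log-concave on at most $M^2$ integers, so $\Pr[\xi=0]\ge M^{-2}$. Also $\E\xi^4\le3\sigma^4n^2$, so H\"older's inequality gives $\E|\xi|\ge\sigma\sqrt{n/3}$.

\head{Partition of unity} Let $\chi$ be smooth, positive on $(-1,1)$ and zero elsewhere. Put $\varphi_i(t)=\chi(t/\nu-i)^2/\sum_{l\in\mathbb Z}\chi(t/\nu-l)^2$. Then $\sum_i\varphi_i=1$. Each $\varphi_i$ is the square of a smooth function, so
\begin{equation}\label{eqPart}
|\varphi_i'|\le C\nu^{-1}\sqrt{\varphi_i},\qquad|\varphi_i''|\le C\nu^{-2}.
\end{equation}

\section{Proof of Theorem \ref{thLower}}\label{apLower}

\subsection{Helper results}

\begin{lemma}\label{lemValid}
There is an embedding $(j,a)\mapsto x\in\R^{1+BnS}$, independent of the keys, under which \eqref{eqQF}--\eqref{eqEta} define a domain in $\SIM^+$. The slopes of its link on $[-1,1]$ lie within $\frac13(1\pm4/M)$. If $B=1$, then $u(-z)=1-u(z)$.
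\end{lemma}
\begin{proof}
Each factor of $q$ lies in $[1/2,3/2]$. Averaging successively over $a_S,\dots,a_2$ shows that $q$ is a probability density. With $e_j$ the $j$-th basis vector of $\R^B$, take
\[
x=\Big(\sqrt2\,o_j,\ \frac{e_j\otimes a}{n\sqrt{2nS}}\Big),\qquad
w=\Big(\frac1{\sqrt2},\ \big(\gamma n\sqrt{2nS}\,\rho^sv_s^j\big)_{j,s}\Big).
\]
Then $\|x\|\le1$ and $\|w\|^2\le\frac12+4B\gamma^2n^4S\rho^2\le1$. Moreover $w\cdot x=o_j+\gamma z$, where $z=\sum_s\rho^s\xi_s$. We have $|z|\le1/(2M)$ and $|f-z|\le M^{-4}$, so $|f|\le1$. These three bounds hold for arbitrary values of the pointers.

Consider two points of one copy whose digits first differ at position $s$. Their values of $z$ differ by at least $\rho^s(1-4n^2\rho)\ge\rho^s/2$. Their pointers agree before position $s$, so their values of $f-z$ differ by at most $2M^2\rho^{s+1}=2\rho^s/M$. For points of different copies, the scores $w\cdot x$ differ by at least $1/B-\gamma/M\ge\gamma/2$, while the values of $\gamma(f-z)$ differ by at most $2\gamma M^{-4}$.

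Hence $\gamma(f-z)=r(w\cdot x)$ for a $(4/M)$-Lipschitz function $r$ on the finite set of scores. Extend $r$ by linear interpolation, and as a constant beyond the extreme scores. Let $u(t)=\frac12+\frac13(t+r(t))$ on $[-1,1]$, extended by constants. This is a link with the stated slopes, and $\eta=u(w\cdot x)$. If $B=1$, replacing $a$ by $-a$ negates $z$ and $f$, so $r$ is odd.
\end{proof}

From now on all keys are independent and uniform. We reveal them one level at a time. Side information may expose a few copies early, and the next lemma isolates those copies.

\begin{lemma}\label{lemFilt}
Let $W$ be a function of the keys with at most $2^b$ values. There are a filtration $\F_0\subseteq\dots\subseteq\F_{S-1}$ and increasing $\F_t$-measurable sets $\A_t\subseteq[B]$ of \emph{opened} copies such that:
\begin{enumerate}
\item[(i)] $\F_t$ determines $W$, all keys $v_s^j$ with $s\le t$, and all keys of the copies in $\A_t$;
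\item[(ii)] for $j\notin\A_t$, the law of $(v_s^j)_{s>t}$ given $\F_t$ is at most twice the uniform law;
\item[(iii)] $\E|\A_{S-1}|\le b+2S$.
\end{enumerate}
If $W$ is constant, one can take all $\A_t$ empty.
\end{lemma}
\begin{proof}
The last statement is immediate. In general, we use the partition of \cite{GPW}. An atom is a set $X$ of key strings on which the revealed bits are constant. Its \emph{deficiency} is the number of unrevealed bits minus $\log_2|X|$, which is nonnegative. Splitting according to $W$ gives expected deficiency at most $b$. Revealing $m$ more bits does not increase the expected deficiency, because their entropy is at most $m$.

At time $0$ we reveal $W$, and at time $t\ge1$ we reveal the keys of level $t$. We then refine each atom $X$ as follows, starting from $X'=X$. Choose an inclusion-maximal set $Y$ of unopened copies whose unrevealed bits take some value with frequency in $X'$ at least $2^{|Y|}$ times its uniform probability. The empty set qualifies, so such a set exists. The strings of $X'$ with this value form a new atom, in which the copies of $Y$ are opened and their bits revealed. Remove this atom from $X'$ and repeat until $X'$ is empty.

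Property (i) holds by construction, and (ii) holds by maximality of $Y$. The deficiency of the new atom exceeds that of $X$ by at most $\log_2(|X|/|X'|)-|Y|$. The average of $\log_2(|X|/|X'|)$ over the new atoms, weighted by size, is a lower Riemann sum for $\int_0^1\log_2(1/x)\,dx<2$. After $S$ refinements the expected deficiency is therefore at most $b+2S-\E|\A_{S-1}|$. This proves (iii).
\end{proof}

Let $P$ be the law of $(j,a,y)$. Let $Q$ have the same marginal on $(j,a)$, with label mean $p_j$. Since $p_j\in[1/3,2/3]$, we have $(1-\gamma)Q\le P\le(1+\gamma)Q$. If $k\gamma\le1$, it follows that
\begin{equation}\label{eqRatio}
(1-2k\gamma)\,Q^{\otimes k}\le P^{\otimes k}\le(1+2k\gamma)\,Q^{\otimes k}.
\end{equation}

\begin{lemma}\label{lemHide}
There are probability measures $Q_t$ for $t\le S-1$ and $P_t$ for $t\le S-2$, where $Q_t$ is $\F_t$-measurable and $P_t$ is $\F_{t+1}$-measurable, with the following property. For every $\F_t$-measurable function $\phi$ from $k$-tuples of examples to the unit ball of a Hilbert space,
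\[
\E\big\|(P^{\otimes k}-P_t^{\otimes k})\phi\big\|\le\zeta,\qquad
\E\big\|(Q^{\otimes k}-Q_t^{\otimes k})\phi\big\|\le\zeta,
\]
where $\zeta=2k(nS+1)M^S\,2^{kS-n/2}$.
\end{lemma}
\begin{proof}
Relative to the uniform law on $(j,a,y)$, the density of $P$ is
\[
G=2q\,\big(p_j^y(1-p_j)^{1-y}+(2y-1)\gamma f/3\big).
\]
Treat the pointers $\kappa_s$ with $s>t$ as free variables in this formula. We always have $0\le G\le2^S$. On opened copies let $P_t=P$. On the other copies, define the density of $P_t$ by averaging $G$ over independent uniform values of these pointers. Define $Q_t$ in the same way, omitting the term with $f$.

By \eqref{eqCancel}, the averaging deletes the factors of $q$ and the summands of $f$ with index $s>t$ in \eqref{eqQF}. The remaining product is a probability density and depends only on $v_1,\dots,v_t$. The remaining sum depends only on $v_1,\dots,v_{t+1}$. This proves that $P_t$ and $Q_t$ are probability measures with the stated measurability.

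First let $k=1$. Condition on $\F_t$ and fix an unopened copy. By Lemma \ref{lemFilt}(ii), we may take its remaining keys to be uniform, at the cost of a factor $2$. With the pointers free, $G$ is affine in the bits of these keys. Expand $G$ in these bits, and in the characters modulo $M$ of the free pointers. The terms with trivial character give $P_t$. Now substitute the true pointers. The density of $P-P_t$ becomes a sum of at most $(nS+1)M^S$ terms
\[
\pm\,\hat G(a,y)\,\exp\Big(\frac{2\pi\sqrt{-1}}M\sum_{t<s<S}l_s\,v_s\cdot a_s\Big),\qquad l\not\equiv0\pmod M .
\]
Here the sign is $1$ or a key bit, $|\hat G|\le2^S$, and $\hat G$ does not depend on the remaining keys.

For one such term, choose $s$ with $l_s\not\equiv0$ and fix the other keys. Since $M$ is odd, the $2^n$ values of $v_s$ give distinct characters of $a$, and these are orthonormal. By Bessel's inequality, the integral of $\phi$ against this term has expected norm at most $2^{S-n/2}$. Summing over terms and averaging over copies proves the case $k=1$.

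For general $k$, write
\[
P^{\otimes k}-P_t^{\otimes k}=\sum_{i=1}^kP^{\otimes(i-1)}\otimes(P-P_t)\otimes P_t^{\otimes(k-i)}.
\]
In each term, move the norm inside the integral over the other $k-1$ examples. Their density is at most $2^{(k-1)S}$ relative to the uniform law, and that law does not depend on the keys. Apply the case $k=1$ with those examples fixed. The proof for $Q$ is the same.
\end{proof}

The next lemma is the only place in the lower bound where convexity is used.

\begin{lemma}\label{lemDescent}
Suppose that $4k\gamma\le1$, $r\ge1$ and $t_0+r\le S-1$. For every $\F_{t_0}$-measurable surrogate of order $k$, there is an $\F_{t_0+r}$-measurable parameter $\theta$ with
\[
\E\,\reg(\theta)\le2(4k\gamma)^r+4r\zeta .
\]
\end{lemma}
\begin{proof}
In this proof $P,Q,P_t,Q_t$ denote the $k$-th tensor powers, and $\bar\gamma=2k\gamma\le1/2$. Extend the losses to the whole space. We construct $\F_t$-measurable points $\theta_t\in\Theta$ and subgradients $g_t(\omega)\in\partial L(\theta_t;\omega)$, starting arbitrarily at $t=t_0$. Define the Bregman divergence
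\[
D_t(\theta;\omega)=L(\theta;\omega)-L(\theta_t;\omega)-\langle g_t(\omega),\theta-\theta_t\rangle ,
\]
which lies in $[0,2]$ for $\theta\in\Theta$. Let $\theta_{t+1}$ minimise $\langle P_tg_t,\theta\rangle+(1+\bar\gamma)\,Q_{t+1}D_t(\theta)$ over $\Theta$. This objective is $\F_{t+1}$-measurable. Its optimality condition supplies subgradients $g_{t+1}$ such that
\[
\big\langle P_tg_t+(1+\bar\gamma)Q_{t+1}(g_{t+1}-g_t),\ \theta-\theta_{t+1}\big\rangle\ge0\qquad\text{for all }\theta\in\Theta .
\]
Let $\theta^*$ minimise $PL$ over $\Theta$. Replacing $P_t,Q_{t+1}$ by $P,Q$ gives
\begin{equation}\label{eqVI}
\big\langle Pg_t+(1+\bar\gamma)Q(g_{t+1}-g_t),\ \theta^*-\theta_{t+1}\big\rangle\ge-e_t ,
\end{equation}
where $e_t=\|(P-P_t)g_t\|+\frac32\|(Q-Q_{t+1})(g_{t+1}-g_t)\|$. By Lemma \ref{lemHide}, $\E e_t\le4\zeta$.

Put $\Delta=D_t(\theta^*)-D_t(\theta_{t+1})$. For each $\omega$,
\begin{align*}
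\langle g_t,\theta^*-\theta_{t+1}\rangle&=L(\theta^*)-L(\theta_{t+1})-\Delta,\\
\langle g_{t+1}-g_t,\theta^*-\theta_{t+1}\rangle&=\Delta-D_{t+1}(\theta^*).
\end{align*}
Substituting in \eqref{eqVI} yields
\[
\reg(\theta_{t+1})+(1+\bar\gamma)\,QD_{t+1}(\theta^*)\le\big((1+\bar\gamma)Q-P\big)\Delta+e_t\le2\bar\gamma\,QD_t(\theta^*)+e_t .
\]
The last step uses $\Delta\le D_t(\theta^*)$ and $0\le(1+\bar\gamma)Q-P\le2\bar\gamma Q$, which follows from \eqref{eqRatio}. Both terms on the left are nonnegative. Iterating $r$ times gives $\reg(\theta_{t_0+r})\le2(2\bar\gamma)^r+\sum_te_t$.
\end{proof}

It remains to show that the last key is needed. Say that a predictor $h$ \emph{misses} copy $j$ if, for every threshold $t$,
\begin{equation}\label{eqMiss}
\E\Big[|\eta-p_j|\cdot\big|\one\{h>t\}-\one\{\eta>p_j\}\big|\ \Big|\ j\Big]\ge\gamma M^{-5S}.
\end{equation}

\begin{lemma}\label{lemLast}
Let $n$ be sufficiently large and let $h$ be $\F_{S-1}$-measurable. Given $\F_{S-1}$, each copy $j\notin\A_{S-1}$ is missed by $h$ with probability at least $1-C/n$.
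\end{lemma}
\begin{proof}
Within copy $j$, consider the event $\xi_1=\dots=\xi_{S-1}=0$. On this event $q=1$ and $\eta-p_j=\gamma\rho^S\xi_S/3$. Its probability is at least $M^{-2S}$. Write $\E_0$ for expectation conditional on it. This conditional law of $a$ does not depend on $v_S$, and $a_S$ is uniform under it.

For a set $T=\{h>t\}$, put $\psi(T)=\E_0[a_S\one_T]/\sigma\in\R^n$. By Bessel's inequality,
\[
\|\psi(T)\|\le1,\qquad\|\psi(T)-\psi(T')\|^2\le\E_0|\one_T-\one_{T'}|.
\]
The sets $T$ are nested. We can therefore choose at most $101$ of them, independently of $v_S$, so that every $T$ differs from a chosen set $T'$ by probability at most $1/100$. By Chebyshev's inequality and Lemma \ref{lemFilt}(ii), with probability at least $1-C/n$ all chosen sets satisfy $|v_S\cdot\psi(T')|\le\sqrt n/10$. In that case $|v_S\cdot\psi(T)|\le\sqrt n/5$ for every $T$, and
\[
\E_0\big[|\xi_S|\cdot|\one_T-\one\{\xi_S>0\}|\big]
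=\tfrac12\E_0|\xi_S|-\sigma\,v_S\cdot\psi(T)
\ge\sigma\sqrt n\Big(\frac1{2\sqrt3}-\frac15\Big)\ge3 .
\]
Multiplying by $M^{-2S}\gamma\rho^S/3$ gives \eqref{eqMiss}.
\end{proof}

\subsection{Proof of Theorem \ref{thLower}}

Let $\Gamma=\ln(1/(b\eps))$. We take $C=600$ in the statement, so that $600\ln\Lambda\le\Gamma\le\Lambda$. Choose
\[
n=\lceil\Lambda^2\rceil,\qquad S=\Big\lfloor\frac{\Gamma}{20\ln M}\Big\rfloor,\qquad B=\big\lceil\sqrt{b/\eps}\,\big\rceil,\qquad\gamma=1/B .
\]
For small $\eps$ we have $\ln M\le3\ln\Lambda$. Hence $S\ge10$ and $S\ge\Gamma/(120\ln\Lambda)$. We also have $1+BnS\le1/\eps$, so the domains fit in $\R^d$. Further,
\[
\tfrac12\eps\,e^{\Gamma/2}\le\gamma\le\sqrt\eps,\qquad M^{5S}\le e^{\Gamma/4},\qquad\zeta\le e^{-\Lambda^2/4}.
\]
Since $S\le\Lambda/20$, these bounds imply that, for small $\eps$,
\begin{equation}\label{eqRate}
2(4k\gamma)^r+4r\zeta\le3\eps^{r/3}\qquad\text{for }1\le r\le S-1 .
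\end{equation}

Suppose that, for every choice of keys, some member $W$ of the portfolio has tolerance $\eps^{S/4}$ at accuracy $\eps$. Apply Lemma \ref{lemFilt} to $W$, and then Lemma \ref{lemDescent} with $t_0=0$ and $r=S-1$. We obtain an $\F_{S-1}$-measurable parameter $\theta$ of the surrogate $W$. By \eqref{eqRate} and Markov's inequality, with probability at least $3/4$,
\[
\reg(\theta)\le12\,\eps^{(S-1)/3}\le\eps^{S/4}.
\]

By Lemmas \ref{lemFilt} and \ref{lemLast}, the expected fraction of copies not missed by $h_\theta$ is at most $(b+2S)/B+O(1/n)$. This is at most $1/8$, since $b/B\le e^{-\Gamma/2}$ and $S/B\le\Lambda\sqrt\eps$. So with probability at least $3/4$, at least half of the copies are missed.

Let $g$ be nondecreasing. On the finite support, $\{g\circ h_\theta>p_j\}$ has the form $\{h_\theta>t\}$. Wherever it disagrees with $\{\eta>p_j\}$, we have $|g\circ h_\theta-\eta|\ge|\eta-p_j|$. Hence, when half of the copies are missed,
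\[
\err(h_\theta)\ge\tfrac12\gamma M^{-5S}\ge\tfrac14\eps\,e^{\Gamma/4}>\eps .
\]
Both events hold for some choice of keys, which contradicts the choice of $W$. The theorem follows with $c=1/480$, and the slopes are given by Lemma \ref{lemValid}. \qed

\section{Proofs of Theorem \ref{thClass} and Corollary \ref{corAlt}}\label{apClass}

Take $n$ and $S$ as above with $\Gamma=\Lambda$, but now let $B=1$ and $\gamma=\sqrt\eps$. The dimension is $1+nS\le\Lambda^3$, the link is symmetric, and \eqref{eqRate} still holds. There is no side information, so all $\A_t$ are empty.

Since $p_1=1/2$, the left side of \eqref{eqMiss} is half the excess classification error at threshold $t$. By Lemma \ref{lemLast}, every $\F_{S-1}$-measurable predictor $h$ therefore satisfies
\begin{equation}\label{eqZO}
\err_{01}(h)\ge2\gamma M^{-5S}\ge2\eps^{3/4}>\eps
\end{equation}
with probability at least $1-C/n$. As before, Lemma \ref{lemDescent} gives an $\F_{S-1}$-measurable $\theta$ with $\reg(\theta)\le\eps^{S/4}$ with probability at least $3/4$. This proves Theorem \ref{thClass}.

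For the corollary, let $r=\lceil4p\rceil$ and suppose that $Tr\le S-1$. Answer the $i$-th surrogate by Lemma \ref{lemDescent} with $t_0=(i-1)r$. By induction that surrogate is $\F_{t_0}$-measurable, as the lemma requires. By \eqref{eqRate}, Markov's inequality and a union bound, all answers are valid except with probability $3T\eps^{p/3}\le3\Lambda\eps^{1/3}$. The output is $\F_{S-1}$-measurable, so \eqref{eqZO} gives a contradiction. Hence $T>(S-1)/r\ge c\Lambda/(p\ln\Lambda)$. \qed

\section{Proof of Lemma \ref{lemLocal}}\label{apLocal}

Let $\beta=5/4$ and $\bar u(s)=u(z_0+s)-u(z_0)$. For $r\ge0$, let $\langle r\rangle=0$ if $r<\nu$. Otherwise let $\langle r\rangle$ be the least number of the form $\nu\beta^i$, with $i$ an integer, that is at least $r$. Then $r-\nu\le\langle r\rangle\le\beta r$.

Put $t_i=\nu\beta^{i/2}$. Define $\bar g(0)=0$ and $\bar g(t_i)=\langle\beta\bar u(t_{i-1})\rangle$ for $i\ge0$, and interpolate linearly. Define $\bar g$ on negative arguments by reflection, starting from $s\mapsto-\bar u(-s)$. Finally let $g=\nu\lfloor u(z_0)/\nu\rfloor+\bar g$ on $[-2,2]$, and let $\mathcal G$ be the set of all functions obtained in this way.

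Each $g$ is nondecreasing. Since $\bar g(t_{i+1})\le\beta^2t_i$, its slope is at most $\beta^2/(\sqrt\beta-1)<14$. It is determined by one of $O(1/\nu)$ offsets and by a monotone map from $O(\log(1/\nu))$ knots to $O(\log(1/\nu))$ values. Hence $|\mathcal G|\le\nu^{-O(1)}$.

We claim that every $|t|\le2$ admits numbers $s'$, $A_1\in[\beta,\beta^2]$ and $A_2\in[1,\beta]$ with
\begin{equation}\label{eqRep}
t=A_2s',\qquad|g(t)-u(z_0)-A_1\bar u(s')|\le3\nu .
\end{equation}
By symmetry, assume $t\ge0$. If $t\le\nu$, take $s'=t$ and $A_1=\beta$. If $t_i\le t\le t_{i+1}$ with $i\ge0$, then
\[
\beta\bar u(t_{i-1})-\nu\le\bar g(t)\le\beta^2\bar u(t_i).
\]
As $A_1$ ranges over $[\beta,\beta^2]$ and $s'$ over $[t_{i-1},t_i]$, the product $A_1\bar u(s')$ covers $[\beta\bar u(t_{i-1}),\beta^2\bar u(t_i)]$. Every such $s'$ has $t/s'\in[1,\beta]$. This proves the claim.

Now let $s=z-z_0$, $X=s\bar u(s)=J(z,z_0)$ and $X'=s'\bar u(s')\ge0$. Expanding the products gives
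\begin{multline*}
\big(A_1\bar u(s')-\bar u(s)\big)\big(A_2s'-s/\beta\big)-J(z,z_0+s')\\
=(A_1A_2-1)X'-\tfrac15X-(A_1/\beta-1)\,s\bar u(s')-(A_2-1)\,s'\bar u(s).
\end{multline*}
The coefficients $A_1/\beta-1$ and $A_2-1$ lie in $[0,1/4]$. If $ss'\le0$, then $s\bar u(s')$ and $s'\bar u(s)$ are both nonpositive. Otherwise they are both nonnegative, and their sum is at most $X+X'$ because $J\ge0$. In either case the right side is at least
\[
\tfrac14X'-\tfrac15X-\tfrac14(X+X')\ge-\tfrac12X .
\]
Let $\iota(t)$ be the projection of $z_0+s'$ on $[-1,1]$. Projecting can only decrease $J(z,\cdot)$. Together with \eqref{eqRep}, this gives \eqref{eqLocal}. \qed

\section{Proof of Theorem \ref{thUpper}}\label{apUpper}

Put $\Phi_0=4\delta$ for $\SIM$ and $\Phi_0=4\delta^2$ for $\SIM^+$. We use Figure \ref{figTree} with
\[
R=2+\lceil\max\{0,\log_2(\Phi_0/\eps^2)\}\rceil,\qquad1/\nu=\lceil C_0/\eps^2\rceil,
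\]
where $C_0$ is a large constant. Thus $R=O(\log(1/\nu))$ and $K\le\nu^{-O(1)}$. We work with $L$ before rescaling. The functions $F_\alpha$ and their gradients are bounded by $C$, and $F_\alpha$ is $2\nu$-strongly convex and $C$-smooth in $\theta_\alpha$.

\medskip\noindent\textbf{Step 1: $L$ is convex.} Fix an example and a line in the parameter set. Dots denote derivatives along the line. The first derivative of $L$ is Lipschitz, so it suffices to show that $\ddot L\ge0$ almost everywhere. Write $\alpha'\prec\alpha$ when $\alpha'$ is a strict ancestor of $\alpha$, and put
\[
e_\alpha=\sqrt{m_\alpha}\,\|\dot\theta_\alpha\|,\qquad s_\alpha=\sum_{\alpha'\prec\alpha}e_{\alpha'} .
\]
The weight $m_\alpha$ is a product of factors in $[0,1]$, one for each strict ancestor. If the factor of $\alpha'$ is omitted, the remaining product is at most $m_{\alpha'}$. The product rule and \eqref{eqPart} therefore give
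\begin{equation}\label{eqWeights}
|\dot m_\alpha|\le C\nu^{-1}\sqrt{m_\alpha}\,s_\alpha,\qquad|\ddot m_\alpha|\le C\nu^{-2}s_\alpha^2 .
\end{equation}
For the mixed terms of $\ddot m_\alpha$ we used the identity $\sqrt{r_ir_{i'}}\prod_{l\ne i,i'}r_l=(\prod_{l\ne i}r_l)^{1/2}(\prod_{l\ne i'}r_l)^{1/2}$, where the $r_l$ are the factors.

By \eqref{eqWeights}, the second derivative of $m_\alpha F_\alpha$ is at least
\[
2\nu e_\alpha^2-C\nu^{-1}e_\alpha s_\alpha-C\nu^{-2}s_\alpha^2\ \ge\ \nu e_\alpha^2-C\nu^{-3}R\sum_{\alpha'\prec\alpha}e_{\alpha'}^2 .
\]
Sum these bounds with weights $\lambda^{|\alpha|}$. A node has at most $K^i$ descendants at distance $i$, and $K\lambda=\nu^6$. The coefficient of $e_\alpha^2$ is therefore at least $\lambda^{|\alpha|}(\nu-C\nu^3R)\ge\lambda^R\nu/2$.

Let $V^2=\sum_\alpha e_\alpha^2$. We have $|h-y|\le N$, and \eqref{eqWeights} gives
\[
|\ddot h|\le CN\big(\nu^{-1}\sqrt R\,V\|\dot\mu\|+\nu^{-2}RV^2\big).
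\]
Hence $\ddot H\ge2\nu\|\dot\mu\|^2/N-2N|\ddot h|\ge-CN^5\nu^{-3}RV^2$. By the choice of $\lambda'$,
\[
\ddot L\ge\lambda^R\big(\nu/2-C\nu^3R\big)V^2\ge0 .
\]

\noindent\textbf{Step 2: small regret makes each node nearly optimal.} Suppose that the parameters minimise $\E L$ to within $\nu\lambda'$. Fix an internal node $\alpha$ and a feasible $\theta^*_\alpha$, and put $t^*_\alpha=\theta^*_\alpha\cdot(x,1)$. Replace $\theta_\alpha$ by $\theta_\alpha+\nu(\theta^*_\alpha-\theta_\alpha)$. This leaves $m_\alpha$ unchanged, and it affects three parts of $\E L$:
\begin{itemize}
\item the term of $\alpha$ increases by at most $\lambda^{|\alpha|}\big(\nu\,\E[m_\alpha(g_\alpha(t_\alpha)-\eta)(t^*_\alpha-t_\alpha)]+C\nu^2\E m_\alpha\big)$;
\item the terms of its descendants change by at most $C\lambda^{|\alpha|}\nu^6\E m_\alpha$ in total, since each descendant has weight at most $m_\alpha$;
\item the term $\lambda'H$ changes by at most $2\lambda'N^2$.
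\end{itemize}
The total change is at least $-\nu\lambda'$. Dividing by $\nu\lambda^{|\alpha|}$ gives
\begin{equation}\label{eqNode}
\E\big[m_\alpha(g_\alpha(t_\alpha)-\eta)(t_\alpha-t^*_\alpha)\big]\le C\nu\,\E m_\alpha+\nu/N .
\end{equation}

\noindent\textbf{Step 3: one subtree approximates Bayes rule.} Let $z=w\cdot x$. We select a subtree, and give each selected node $\alpha$ other than the root an anchor $z_\alpha\in[-1,1]$. The root is selected. For each selected internal node $\alpha$ and each $i$, we select one child $(i,g)$ as follows. If $\alpha$ is the root, the anchor of the child is the projection of $i\nu$ on $[-1,1]$. Otherwise it is $\iota(i\nu)$, with $\iota$ given by Lemma \ref{lemLocal} for $(u,z_\alpha)$. In both cases, $g$ is the function given by that lemma for $u$ and the anchor of the child.

At each depth, the weights of the selected nodes sum to $1$. For $1\le r\le R$, define
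\[
\Phi_r=\sum_{\alpha\text{ selected},\ |\alpha|=r}\E\big[m_\alpha J(z,z_\alpha)\big].
\]

Consider the root first. For $t,z\in[-1,1]$ we have $J(z,t)\le(\hat u(t)-u(z))(t-z)+\delta|t-z|$. The last term is at most $2\delta$. On $\SIM^+$ it is also at most $\frac18(t-z)^2+2\delta^2\le\frac12J(z,t)+2\delta^2$. In both cases,
\[
J(z,t)\le2\big(\hat u(t)-u(z)\big)(t-z)+\Phi_0 .
\]
Apply this with $t=i\nu$, for each $i$ with $\varphi_i(t_\alpha)>0$. Replacing $i\nu$ by $t_\alpha$ on the right costs at most $C\nu$. Multiply by $\varphi_i(t_\alpha)$, sum over $i$, take expectations, and use \eqref{eqNode} with $\theta^*_\alpha=(w,0)$. We obtain $\Phi_1\le\Phi_0+C\nu$.

At the other selected internal nodes we argue in the same way, using \eqref{eqLocal} and $\theta^*_\alpha=\frac45(w,-z_\alpha)$. There are at most $N$ nodes at each depth, so $\Phi_{r+1}\le\frac12\Phi_r+C\nu$. Hence
\[
\Phi_R\le2^{1-R}\Phi_0+C\nu\le\eps^2/2+C\nu .
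\]

\noindent\textbf{Step 4: conclusion.} Let $\mu^*_\ell=u(z_\ell)$ on the selected leaves and $\mu^*_\ell=0$ on the others. Let $h^*$ be the corresponding predictor. By Jensen's inequality and $J(z,z')\ge(u(z)-u(z'))^2$, we have $\E(h^*-\eta)^2\le\Phi_R$. Replacing $\mu$ by $\mu^*$ changes only $H$, and it cannot decrease $\E H$ by more than $\nu$. Therefore
\[
\E(h-\eta)^2\le\Phi_R+2\nu\le\eps^2
\]
when $C_0$ is large enough.

The diameter of the parameter set and the Lipschitz constant of $L$ are at most $(N/\nu)^{O(1)}$, independently of $d$. After rescaling, the required regret $\nu\lambda'$ is thus at least $\nu^{O(R)}=\eps^{O(R)}$. Substituting the value of $R$ proves both statements of the theorem. \qed

\end{document}
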